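# Strong Duality and Dual Pricing under New Variables: How Large Can the Constraint Space of a Semi-infinite Linear Program Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Basu, Martin, and Ryan asked how large the constraint space of a semi-infinite linear program can be if strong duality and dual pricing are to hold. Zhang proposed a space $W$ as the largest one. We study this question for a program with finite optimal value $OV(b)$, requiring the two properties to persist when new variables are added.

Suppose that the constraint space $Y$ is a Banach lattice or $\mathbb R^{\mathbb N}$, and that $b\in W$. We prove that strong duality persists if and only if $Y\cap W$ has finite codimension in $Y$. Otherwise, two new variables can turn any dual objective value into the dual optimal value without changing the primal value. Dual pricing persists if and only if the codimension is finite and either $OV(-b)=-OV(b)$ or the dual feasible set is finite-dimensional. A modification of $W$ covers the case $b\notin W$.

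We then consider arbitrary Banach constraint spaces with a generating positive cone. If there is no order unit, strong duality persists for no program, and some program in two variables has a finite positive duality gap. Strong duality holds for all programs with finite value if and only if dual pricing does. This happens exactly when there is an order unit and all finite-dimensional sections of the positive cone are polyhedral.

**Keywords.** Semi-infinite programming; Constraint space; Strong duality property; Dual pricing property; Slater's condition.

## 1 Introduction

The dual of a semi-infinite linear program depends on the space in which the constraints are placed. Basu, Martin, and Ryan [3] prove that strong duality and dual pricing always hold on the smallest such space, and they ask how far that space can be enlarged. Zhang [20] introduces a space $W$ on which strong duality always holds. He expresses the belief that $W$ is the largest space on which the two properties can be established without further structure.

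For a single program, this belief cannot mean that strong duality fails beyond $W$. A program with an optimal multiplier of finite support and no duality gap has strong duality on every constraint space. What distinguishes $W$ is that strong duality continues to hold when new variables are introduced. This is one of the standard operations of sensitivity analysis, and it is the basis of column generation. In this paper we determine how far beyond $W$ this behavior extends.

Let $I$ be an index set, let $a^1,\dots,a^n,b\in\mathbb R^I$, and let $c\in\mathbb R^n$. We write $Ax=\sum_k x_ka^k$ and use $\succeq$ for the pointwise order. The program is
$$
(SILP(b))\qquad OV(b)=\inf\{c^Tx \mid Ax\succeq b\}.
$$
Throughout, $OV(b)$ is assumed to be finite. If $x$ is feasible, we call $Ax-b$ a *slack*.

Put $L=\operatorname{span}(a^1,\dots,a^n)$ and $U=L+\mathbb Rb$. A *constraint space* is a subspace $Y$ of $\mathbb R^I$ containing $U$. For any space $G$ of functions, $G_+$ is its cone of nonnegative functions. We write $G'_+$ for the set of *positive* functionals on $G$, that is, the linear functionals that are nonnegative on $G_+$. The dual problem is
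$$
(DSILP(Y,b))\qquad \sup\{\psi(b)\mid \psi\in P\},\qquad P=\{\psi\in Y'_+\mid \psi(a^k)=c_k,\ k=1,\dots,n\}.
$$

**Definition 1** ([3]) *The program has the* strong duality property *on $Y$ if $\psi(b)=OV(b)$ for some $\psi\in P$. It has the* dual pricing property *on $Y$ if, for each $d\in Y$ with $(SILP(b+d))$ feasible, there are $\psi\in P$ and $\hat\epsilon>0$ such that $OV(b+\epsilon d)=\psi(b+\epsilon d)$ for all $\epsilon\in[0,\hat\epsilon]$.*

Taking $d=0$ shows that dual pricing implies strong duality. Both properties depend on $Y$ only as an ordered vector space.

**Definition 2** *An* enlargement *of the program is a program*
$$
\inf\Big\{c^Tx+\sum_{j=1}^m\gamma_jz_j \ \Big|\ Ax+\sum_{j=1}^m z_jv^j\succeq b\Big\}
$$
*with $m\ge0$, columns $v^j\in Y$, costs $\gamma_j\in\mathbb R$, and a finite optimal value. A property is* persistent *on $Y$ if every enlargement has it.*

Zhang's space is $W=\{r\in\mathbb R^I\mid OV(r)\text{ and }OV(-r)\text{ are finite}\}$. Since $OV(b)$ is finite, $Ax\succeq0$ implies $c^Tx\ge0$. Hence $r\in W$ as soon as both $(SILP(r))$ and $(SILP(-r))$ are feasible. Thus $W$ consists of the functions that lie between two elements of $L$. To avoid assuming $b\in W$, we use
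$$
W_b=\{r\in\mathbb R^I\mid g\preceq r\preceq h\text{ for some }g,h\in U\}.
$$
If $b\in W$, as is assumed for the results on $W$ in [20], then $W_b=W$.

Section 2 characterizes persistence of both properties on a class of lattices that includes $\ell_p$, $c_0$, $c$, $\ell_\infty(I)$, $\mathbb R^{\mathbb N}$, and $C(T)$ for compact $T$ (Theorems 1 and 2). Section 3 treats Banach constraint spaces with a generating positive cone. It shows that an order unit is indispensable (Theorems 3 and 4) and classifies the spaces in which all programs have both properties (Theorem 5). It also determines the possible quotients $Y/(Y\cap W_b)$ when strong duality is persistent for every objective (Corollary 2).

Earlier criteria for strong duality, such as those of Duffin, Jeroslow, and Karlovitz [7] and of Khanh, Khoa, and Mo [11], keep the constraint operator fixed and take the form of closedness conditions. When all data vary, Shapiro and Nemirovski [18] show that the finite-dimensional closed cones with the full duality theory of linear programming are the polyhedral ones; see also Zălinescu [19]. Further comparisons are given in the remarks below.

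We use two known facts.

**Lemma 1** *(i)* ([3, Theorem 4.1], [20, Theorem 2]) *There is $\psi^*\in U'_+$ with $\psi^*(a^k)=c_k$ for all $k$ and $\psi^*(b)=OV(b)$.*

*(ii)* (Kantorovich; see [2]) *If $G$ is a subspace of $Y$ and each element of $Y$ lies below some element of $G$, then every positive functional on $G$ extends to a positive functional on $Y$.*

For $u\in Y_+$, let $Y_u=\{y\in Y\mid -Mu\preceq y\preceq Mu\text{ for some }M>0\}$. We call $u$ an *order unit* if $Y_u=Y$. Slater's condition says that some slack is an order unit.

**Lemma 2** *Let $U_0=U_+-U_+$. There is a slack $u$ such that $U_0\subseteq Y_u$ and $Y\cap W_b=U+Y_u$. If $Y\subseteq W_b$, then strong duality is persistent on $Y$.*

Proof: Let $u_0=Ax+\lambda b$ be a relative interior point of $U_+$, and let $s$ be any slack. For $M>\max(\lambda,0)$, the function $u=(u_0+Ms)/(M-\lambda)$ is a slack in the relative interior of $U_+$. Hence $U_0\subseteq Y_u$.

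If $y\in Y$ and $g\preceq y\preceq h$ with $g,h\in U$, then $0\preceq y-g\preceq h-g\in U_+$, so $y-g\in Y_u$. The inclusion $U+Y_u\subseteq W_b$ is clear. The last assertion follows by applying both parts of Lemma 1 to an enlargement. □

Call a space $Z$ of functions *finitely determined* if, for each finite-dimensional subspace $G$, there are $\psi_1,\dots,\psi_m\in Z'_+$ with $G_+=\{g\in G\mid \psi_j(g)\ge0\text{ for all }j\}$. The next lemma is the familiar principle that polyhedral constraints are exempt from Slater's condition [17, Section 20].

**Lemma 3** *Let $Y=X\times Z$ have the product order, with $Z$ finitely determined. If some slack has the form $(u,0)$, where $u$ is an order unit of $X$, then strong duality is persistent on $Y$.*

Proof: Let $G$ be the span of the columns and right-hand side of an enlargement, and let $\phi\in G'_+$ be given by Lemma 1(i). We must extend $\phi$ positively to $Y$.

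Let $\pi_X,\pi_Z$ be the projections, and put $C_1=\{g\in G\mid\pi_Xg\succeq0\}$ and $C_2=\{g\in G\mid\pi_Zg\succeq0\}$. The point $(u,0)$ lies in $C_2$ and in the interior of $C_1$ in $G$. Therefore $\phi=\phi_1+\phi_2$, with $\phi_l$ linear and nonnegative on $C_l$.

The functional $\phi_1$ vanishes on $G\cap\ker\pi_X$. It thus defines a positive functional on $\pi_XG$, which extends positively to $X$ by Lemma 1(ii). By Farkas' lemma, $\phi_2$ is a nonnegative combination of functionals $\psi_j\circ\pi_Z$ with $\psi_j\in Z'_+$. Adding the two extensions completes the proof. □

## 2 Constraint spaces that are lattices

In this section we assume the following.

- **(L1)** If $y\in Y$, then $|y|\in Y$. For each $e\in Y_+$, the space $Y_e$ is complete in the norm $\inf\{M\geq 0\mid |y|\preceq Me\}$.
- **(L2)** Every sequence in $Y$ lies in some $Y_e$.

Every Banach lattice of functions with the pointwise lattice operations satisfies both conditions. So does $\mathbb R^{\mathbb N}$, where one can take $e(i)=1+\max_{j\le i}|y_j(i)|$ in (L2).

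By Kakutani's theorem [1, Chapter 9], $Y_e$ is lattice isometric to $C(T)$ for a compact Hausdorff space $T$. Positive functionals on $C(T)$ are continuous, and we identify them with finite regular Borel measures.

Both theorems of this section use the following construction. Let $O_1,O_2,\dots$ be pairwise disjoint open subsets of $T$, and let $t_k\in O_k$. Choose $f_k\in C(T)$ with $0\le f_k\le1$, $f_k(t_k)=1$, and $f_k=0$ outside $O_k$. For an infinite set $S\subseteq\mathbb N$, put
$$
\Omega_S=\bigcup_{k\in S}O_k,\qquad v_S=\sum_{k\in S}4^{-k}f_k,\qquad w_S=\sum_{k\in S}2^{-k}f_k. \tag{1}
$$
A positive functional that vanishes on $v_S$ vanishes on each $f_k$ with $k\in S$. Hence, for positive $\psi$,
$$
\psi(v_S)=0\ \Longrightarrow\ \psi(w_S)=0. \tag{2}
$$

Two columns with different rates of decay are the source of the classical duality gaps [8]. Our task is to insert them into an arbitrary program without disturbing it. The next lemma makes this possible. Its proof adapts the Helly-type bound on the number of supporting constraints [14, 5].

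**Lemma 4** *Let $U\subseteq C(T)$, and let $\phi_1,\dots,\phi_r\in U'_+$. There is an infinite $S\subseteq\mathbb N$ such that every $g\in U$ that is nonnegative outside $\Omega_S$ satisfies $\phi_l(g)\ge0$ for all $l$. Every infinite subset of $S$ has the same property.*

Proof: Partition $\mathbb N$ into infinite sets $S_1,S_2,\dots$, and let $N=\dim U$. It suffices to show that, for one functional $\phi\in U'_+$, at most $N$ of these sets fail.

Suppose that $N+1$ of them fail. For each failing $S_j$, choose $g_j\in U$ that is nonnegative outside $\Omega_{S_j}$ and has $\phi(g_j)=-1$. These $N+1$ points lie in an affine space of dimension $N-1$. By Radon's theorem, two disjoint subfamilies have a common convex combination $g$.

Each point of $T$ belongs to at most one $\Omega_{S_j}$. At that point, all members of at least one of the two subfamilies are nonnegative. Hence $g\succeq0$, while $\phi(g)=-1$. This is a contradiction. The last assertion is immediate. □

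**Lemma 5** *Let $u\in C(T)_+$ have zero set $T_u$.*

*(i) If every point of $T_u$ is isolated in $T$, then $T_u$ is finite, $u$ is bounded away from zero on $T\setminus T_u$, and $C(T)_u$ has finite codimension.*

*(ii) Otherwise, $C(T)_u$ has infinite codimension, and the sets $O_k$ and points $t_k$ can be chosen so that $u(t_k)\le4^{-k}$.*

Proof: Part (i) follows from compactness.

For (ii), let $t_0$ be a zero that is not isolated. Suppose that $O_1,\dots,O_{k-1}$ have been chosen with closures that miss $t_0$. The set $\{u<4^{-k}\}\setminus\bigcup_{j<k}\overline{O_j}$ is an open neighborhood of $t_0$. Inside it, choose a point $t_k\ne t_0$ and an open neighborhood $O_k$ of $t_k$ whose closure misses $t_0$.

For pairwise disjoint infinite sets $S_j$, evaluation at the points $t_k$ shows that the functions $w_{S_j}$ are linearly independent modulo $C(T)_u$. □

**Theorem 1** *Let $Y$ satisfy (L1) and (L2). The following are equivalent.*

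*(a) Strong duality is persistent on $Y$.*

*(b) Every enlargement by two variables has the strong duality property on $Y$.*

*(c) $Y\cap W_b$ has finite codimension in $Y$.*

*If (c) fails, then some enlargement by two variables has primal value $OV(b)$ and an infeasible dual. Moreover, for every $\psi_0\in P$, some enlargement by two variables then has primal value $OV(b)$ and dual value $\psi_0(b)$.*

Proof: Let $u$ be the slack from Lemma 2. Condition (c) says that $Y_u$ has finite codimension in $Y$.

Suppose that (c) holds. By (L2), $Y=Y_e$ for some $e$, so we may identify $Y$ with $C(T)$. By Lemma 5, $T_u$ is a finite set of isolated points. Hence $Y=C(T\setminus T_u)\times\mathbb R^{T_u}$, and $u$ is an order unit of the first factor. Lemma 3 gives (a), and (a) implies (b).

Now suppose that (c) fails. By (L2), there is $e$ such that $U\subseteq Y_e$ and $Y_e/Y_u$ is infinite-dimensional. Identify $Y_e$ with $C(T)$, and choose $O_k,t_k$ as in Lemma 5(ii).

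Let $\xi_1,\dots,\xi_r$ span the linear functionals on $U$ that vanish on $U_0$. Both $\xi_l$ and $-\xi_l$ are positive on $U$. Apply Lemma 4 to $\psi^*,\pm\xi_1,\dots,\pm\xi_r$, and write $v=v_S$ and $w=w_S$. We claim that
$$
g\in U,\quad g+\alpha v+\beta w\succeq0\quad\Longrightarrow\quad \psi^*(g)\ge0\ \text{ and }\ \beta\ge0. \tag{3}
$$
Such a $g$ is nonnegative outside $\Omega_S$. Therefore $\psi^*(g)\ge0$ and $g\in U_0$, so that $g\preceq Mu$ for some $M>0$. Evaluation at $t_k$ gives $(M+\alpha)4^{-k}+\beta2^{-k}\ge0$ for all $k\in S$. Hence $\beta\ge0$, which proves (3).

Add the columns $v$ and $w$ with costs $0$ and $1$. Applying (3) to $g=Ax-b$ shows that the optimal value is still $OV(b)$. By (2), the dual is infeasible. Thus (b) fails.

Finally, let $\psi_0\in P$. Add instead the columns $v$ and $w-b$ with costs $0$ and $-\psi_0(b)$. If $(x,\alpha,\beta)$ is feasible, apply (3) to $g=Ax-(1+\beta)b$. Together with weak duality, this gives
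$$
c^Tx-\beta\psi_0(b)\ \ge\ OV(b)+\beta\big(OV(b)-\psi_0(b)\big)\ \ge\ OV(b).
$$
So the primal value is $OV(b)$. By (2), every feasible solution $\psi$ of the new dual satisfies $\psi(b)=\psi_0(b)$.

It remains to make this dual feasible. We may discard finitely many elements of $S$, since this preserves (3). Let $\mu$ represent $\psi_0$ on $C(T)$. As more initial elements are discarded, $\mu(\Omega_S)\to0$.

Let $H$ be the finite-dimensional image of $U$ in $L^2(\mu)$. The bilinear form $\int_{T\setminus\Omega_S}gh\,d\mu$ tends to the inner product of $H$. Hence there is eventually an $h\in H$ with
$$
\int_{T\setminus\Omega_S}gh\,d\mu=\int_{\Omega_S}g\,d\mu\qquad\text{for all }g\in H,
$$
and this $h$ tends to zero. Since $H$ is finite-dimensional, we may arrange that $|h|\le1$ almost everywhere.

The measure $d\mu'=(1+h)1_{T\setminus\Omega_S}\,d\mu$ agrees with $\mu$ on $U$, vanishes on $v$ and $w$, and satisfies $0\le\mu'\le2\mu$. By the Hahn–Banach theorem, it extends to a linear functional $\psi$ on $Y$ with $\psi(y)\le2\psi_0(y^+)$ for all $y$. This inequality makes $\psi$ positive, so $\psi$ is feasible for the new dual. □

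We now turn to dual pricing.

**Theorem 2** *Let $Y$ satisfy (L1) and (L2). Dual pricing is persistent on $Y$ if and only if $Y\cap W_b$ has finite codimension in $Y$ and at least one of the following holds:*

*(i) $OV(-b)=-OV(b)$;*

*(ii) the dual feasible set $P$ is finite-dimensional.*

*If the codimension is finite and both (i) and (ii) fail, then some enlargement by one variable fails the dual pricing property.*

Proof: Finite codimension is necessary by Theorem 1, so we assume it. As before, $Y=C(T)$, and the slack $u$ is bounded away from zero outside a finite set $T_u$ of isolated points.

Let $T_P$ be the union of the supports of the measures in $P$. We first show that (ii) holds if and only if $T_P$ is finite. One direction is clear. Conversely, suppose that $T_P$ contains $N$ points. An average $\mu$ of elements of $P$ has all of them in its support. Choose disjoint open neighborhoods $B_1,\dots,B_N$ of these points. Then $\mu+\sum_j\lambda_j\mu|_{B_j}\in P$ for all small $\lambda$ that satisfy $n$ homogeneous linear equations. Hence $\dim P\ge N-n$.

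*Sufficiency.* Consider an enlargement with value function $OV_E$ and dual feasible set $P_E\subseteq P$. By Theorem 1, $P_E$ is nonempty. Let $d\in Y$ be such that $b+d$ is a feasible right-hand side for the enlargement.

For $0\le\epsilon<1$, the enlargement with right-hand side $b+\epsilon d$ has a slack above $(1-\epsilon)u$, by convexity. Its value is finite by weak duality. It therefore satisfies condition (c) of Theorem 1, and
$$
OV_E(b+\epsilon d)=\max_{\psi\in P_E}\psi(b+\epsilon d),\qquad 0\le\epsilon<1. \tag{4}
$$

In case (i), weak duality for $b$ and $-b$ shows that $\psi(b)$ is constant on $P$. A maximizer in (4) for $\epsilon=1/2$ is then a maximizer for all $\epsilon\in[0,1/2]$.

In case (ii), $P_E$ is a polyhedron in the finite-dimensional orthant $\mathbb R_+^{T_P}$. One of its finitely many vertices is a maximizer for a sequence $\epsilon_j\downarrow0$. The set of $\epsilon$ for which a given point is a maximizer is closed and convex. This vertex is therefore a maximizer on $[0,\epsilon_1]$.

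*Necessity.* Suppose that (i) and (ii) fail. Since $OV(-b)\ge\psi^*(-b)=-OV(b)$, there is a real $\gamma_1$ with $-OV(-b)\le\gamma_1<OV(b)$.

If $Ax\succeq(1-z)b$, then $c^Tx\ge(1-z)\gamma_1$, as is seen by considering the sign of $1-z$. Hence adding the column $b$ with cost $\gamma_1$ gives a finite value. By Theorem 1, there are $\mu_1,\mu_2\in P$ with $\mu_1(b)=\gamma_1$ and $\mu_2(b)=OV(b)$. Put
$$
\phi=\tfrac12(\mu_1+\mu_2)|_U,\qquad \gamma=\phi(b),\qquad \Phi=\{\xi\in U'_+\mid M\phi-\xi\in U'_+\text{ for some }M>0\}.
$$

For $\nu\in P$ and small $\tau>0$, the functional $\phi+\tau(\phi-\nu|_U)$ takes the value $c_k$ at $a^k$ and a value between $\mu_1(b)$ and $\mu_2(b)$ at $b$. It is thus a convex combination of $\mu_1|_U$ and $\mu_2|_U$, and so it is positive. Therefore $\nu|_U\in\Phi$. The same then holds for every positive measure dominated by $\nu$.

Since $T_P$ is infinite, it has an accumulation point, which lies outside $T_u$. The induction in Lemma 5 gives pairwise disjoint open sets $O_k\subseteq T\setminus T_u$ and points $t_k\in O_k\cap T_P$. Let $\rho_k$ be the restriction to $O_k$ of a measure in $P$ whose support contains $t_k$. Then $\rho_k|_U\in\Phi$ and $\rho_k(f_k)>0$.

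Choose $\xi_1,\dots,\xi_r\in\Phi$ that span the linear span of $\Phi$, with corresponding constants $M_l$. Apply Lemma 4 to $\phi$, the $\xi_l$, and the $M_l\phi-\xi_l$. We obtain $S$ and constants $M_\xi$ such that every $g\in U$ that is nonnegative outside $\Omega_S$ satisfies
$$
\phi(g)\ge0,\qquad |\xi(g)|\le M_\xi\,\phi(g)\quad\text{for all }\xi\in\Phi. \tag{5}
$$

Write $v=v_S$ and $w=w_S$, and add the single column $b+v$ with cost $\gamma$. For the right-hand side $b+\epsilon w$, the new constraint reads
$$
g+zv\succeq\epsilon w,\qquad\text{where } g=Ax+(z-1)b,
$$
and the objective equals $\gamma+\phi(g)$. For $\epsilon=0$, the point $(x,z)=(0,1)$ is feasible, so (5) gives $OV_E(b)=\gamma$. A dual solution with $\psi(b)=\gamma$ has $\psi(v)=0$, and hence $\psi(w)=0$ by (2).

A positive multiple of $w$ lies below $u$ and is therefore a feasible perturbation. Dual pricing would thus give $OV_E(b+\epsilon w)=\gamma$ for some $\epsilon>0$. There would then be feasible points $(x^m,z_m)$ with $\phi(g_m)\to0$. By (5), $\xi(g_m)\to0$ for every $\xi\in\Phi$. In particular,
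$$
(z_m-1)\big(\mu_2(b)-\mu_1(b)\big)=\mu_2(g_m)-\mu_1(g_m)\to0,
$$
so $z_m\to1$. Apply $\rho_k$ to $g_m+z_mv\succeq\epsilon w$ and let $m\to\infty$. This gives $4^{-k}\ge\epsilon2^{-k}$ for all $k\in S$, which is impossible. □

The space $W$ need not be a lattice, but Theorem 2 still settles the question there.

**Corollary 1** *Let $b\in W$. Dual pricing is persistent on $W$ if and only if $OV(-b)=-OV(b)$ or the feasible set of $(DSILP(W,b))$ is finite-dimensional. Otherwise, it fails for some enlargement by one variable.*

Proof: Let $u$ be a relative interior point of $L_+$, and put $X=\{r\in\mathbb R^I\mid |r|\preceq Mu\text{ for some }M\}$. Let $L_1$ be a complement of $L\cap X$ in $L$. The argument of Lemma 2 gives $W=L_1\oplus X$ and $W_+=X_+$.

After an invertible affine change of variables, some columns form a basis of $L_1$, while the other columns and $b$ lie in $X$. This change does not affect the conditions in the statement.

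Adding an element of $L_1$ to a new column, with the corresponding cost, is again a change of variables. Adding $Ax$ to a perturbation $d$ adds $\epsilon c^Tx$ to both sides of the identity in Definition 1. We may therefore take all new columns and perturbations in $X$.

The variables attached to $L_1$ then vanish at every feasible point. Restriction identifies the dual feasible set on $W$ with that of the remaining program on $X$. The space $X$ satisfies (L1) and (L2), and its order unit $u$ lies in the span of the remaining columns. The result follows from Theorem 2. □

**Remark 1** *Theorem 1 confirms Zhang's belief in a precise form. When $b\in W$, a lattice satisfying (L1) and (L2) has persistent strong duality exactly when it exceeds $W$ by finitely many dimensions. The condition $OV(-b)=-OV(b)$ appears in [20, Corollary 1], where it characterizes a stronger version of dual pricing. Corollary 1 above shows that it is the only way for dual pricing to persist on $W$, unless the dual is a finite linear program.*

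## 3 General Banach constraint spaces

By a *Banach constraint space* we mean a Banach space $Y\subseteq\mathbb R^I$ in which the evaluations are continuous and $Y=Y_+-Y_+$. Every Banach space ordered by a closed, pointed, generating cone has this form, with the dual cone as index set.

We use two standard facts [2, Chapter 2]. Every positive functional on $Y$ is continuous. Also, by the Krein–Šmulian theorem, $\inf\{\|y_1\|+\|y_2\|\mid y=y_1-y_2,\ y_1,y_2\in Y_+\}$ is an equivalent norm. We adopt this norm, so that
$$
\|\xi\|=\sup\{|\xi(y)|\mid y\in Y_+,\ \|y\|\le1\} \tag{6}
$$
for every continuous linear functional $\xi$. An interior point of $Y_+$ is an order unit, so $Y_+$ has empty interior if there is no order unit.

**Theorem 3** *Let $Y$ be a Banach constraint space with no order unit. Every program in $Y$ with finite value has an enlargement by two variables that has the same optimal value and fails the strong duality property.*

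Proof: Let $P^*=\{\psi\in P\mid\psi(b)=OV(b)\}$. If $P^*$ is empty, add two zero columns with zero costs. Otherwise, put $h(v)=\inf_{\psi\in P^*}\psi(v)$ for $v\in Y_+$. This function is finite, concave, and upper semicontinuous. Let $P^*(v)$ be the set of minimizers, which may be empty.

Choose $e\in Y_+$ with $U\subseteq Y_e$. For $M\in\mathbb N$, define two subsets of the complete metric space $Y_+\times Y$:
$$
\begin{aligned}
E_M&=\{(v,w)\mid w\preceq M(e+v)\ \text{ or }\ -w\preceq M(e+v)\},\\
F_M&=\{(v,w)\mid \psi_1(w)-\psi_2(w)\ge1\text{ for some }\psi_1,\psi_2\in P^*(v)\text{ of norm at most }M\}.
\end{aligned}
$$
The set $E_M$ is closed, and it has empty interior because $Y_+$ does. The set $F_M$ is closed by weak* compactness of bounded weak* closed sets and upper semicontinuity of $h$.

To see that $F_M$ has empty interior, take $(v,w)$ and write $w=w_1-w_2$ with $w_1,w_2\in Y_+$. The concave function $(s,t)\mapsto h(v+sw_1+tw_2)$ is differentiable at points of the open positive quadrant arbitrarily close to the origin. At such a point, $(\psi(w_1),\psi(w_2))$ equals the gradient for every minimizer $\psi$. All minimizers therefore agree on $w$, and $(v+sw_1+tw_2,w)\notin F_M$.

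By Baire's theorem, some pair $(v,w)$ lies in none of the sets $E_M$ and $F_M$. The set $\{\psi(w)\mid\psi\in P^*(v)\}$ is then bounded. Choose a real $\gamma$ outside it, and add the columns $v,w$ with costs $h(v),\gamma$.

Suppose that $Ax-b+\alpha v+\beta w\succeq0$. Since $(v,w)$ lies in no $E_M$, we have $\beta=0$. Applying functionals $\psi\in P^*$ with $\psi(v)\to h(v)$ gives $c^Tx+\alpha h(v)\ge OV(b)$. Hence the optimal value is unchanged. Strong duality would require $\psi\in P^*(v)$ with $\psi(w)=\gamma$, and there is no such $\psi$. □

The next theorem shows that the failure in such a space goes beyond dual infeasibility or nonattainment.

**Theorem 4** *Let $Y$ be a Banach constraint space with no order unit, and let $p\in Y_+$ be nonzero. There is a program in $Y$ with two variables whose optimal value is $1$, attained at a point with slack $p$, and whose dual is feasible with value at most $0$.*

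Proof: We construct $r\in Y_+$, $q\in Y$, and $s\in Y'_+$ such that

1. $s(r)=0$ and $s(p)>0$;
2. $\psi(q)\ge0$ whenever $\psi\in Y'_+$ and $\psi(r)=0$;
3. $q+\alpha p+\beta r\notin Y_+$ for all $\alpha,\beta\in\mathbb R$.

These conditions are unaffected by positive rescaling of $p$ or $q$, so we assume $\|p\|=1$ during the construction.

Let $r_0=0$, choose $s_0\in Y'_+$ with $s_0(p)=3$, and put $\Lambda=\|s_0\|+2$. Choose $1=\sigma_0>\sigma_1>\dots>0$ decreasing so rapidly that
$$
\sum_{i>j}\Lambda2^i\sigma_i\le\sigma_j^2/16\qquad\text{for all }j\ge0. \tag{7}
$$

Suppose that $r_0,\dots,r_{j-1}\in Y_+$ and $s_{j-1}\in Y'_+$ have been chosen, with $s_{j-1}(r_{j-1})=0$ and $\|s_{j-1}\|\le\|s_0\|+\sum_{1\le i<j}2^{-i}$. Every point of $Y_+$ is a limit of functions that are negative somewhere. Hence there is a normalized evaluation $\psi_j$, with $\|\psi_j\|=1$, such that
$$
\psi_j\Big(p+r_{j-1}+\sum_{1\le i<j}r_{i-1}/\sigma_i\Big)\le\sigma_j^2/2. \tag{8}
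$$

The continuous convex function $f(y)=s_{j-1}(y)+\Lambda\max\{0,\sigma_j^2-\psi_j(y)\}$ is nonnegative on $Y_+$, and $f(r_{j-1})\le\Lambda\sigma_j^2$. Ekeland's variational principle [9] gives a point $r_j\in Y_+$ that minimizes $f+2^{-j}\|\cdot-r_j\|$ on $Y_+$ and satisfies
$$
\|r_j-r_{j-1}\|\le\Lambda2^j\sigma_j^2. \tag{9}
$$
The optimality condition provides
$$
s_j=s_{j-1}-\lambda\psi_j+\xi\in Y'_+,\qquad s_j(r_j)=0,
$$
where $\|\xi\|\le2^{-j}$ and $0\le\lambda\le\Lambda$. Here $\lambda=\Lambda$ if $\psi_j(r_j)<\sigma_j^2$.

On $Y_+$, both $s_j$ and $\lambda\psi_j$ lie between $0$ and $s_{j-1}+\xi$. By (6), both $\|s_j\|$ and $\lambda$ are at most $\|s_{j-1}\|+2^{-j}$, which is less than $\Lambda$. The induction therefore continues, and
$$
\psi_j(r_j)\ge\sigma_j^2,\qquad s_j(p)\ge s_{j-1}(p)-\Lambda\sigma_j^2-2^{-j}. \tag{10}
$$

By (7) and (9), $r_j$ converges to some $r\in Y_+$, with
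$$
\|r-r_j\|\le\sigma_j^2/16,\qquad \|r-r_{j-1}\|\le2\Lambda2^j\sigma_j^2.
$$
By (7) and (10), $s_j(p)\ge1$ for all $j$. Any weak* cluster point $s$ of the bounded sequence $(s_j)$ satisfies condition 1.

The series $q=\sum_{j\ge1}(r_{j-1}-r)/\sigma_j$ converges absolutely by (7). Condition 2 follows from continuity of positive functionals.

Now apply $\psi_j$ to this series. The terms before the $j$th contribute at most $\sigma_j^2/2$, by (8). The $j$th term contributes at most $(\frac12-\frac{15}{16})\sigma_j$, by (8) and (10). The later terms contribute at most $\sigma_j^2/8$, by (7). Thus
$$
\psi_j(q)\le-\tfrac7{16}\sigma_j+\sigma_j^2.
$$
On the other hand, $\psi_j(p)$ and $\psi_j(r)$ lie between $0$ and $\sigma_j^2/2+2\Lambda2^j\sigma_j^2=o(\sigma_j)$. This proves condition 3.

Return to the given $p$, and rescale $q$ so that $s(q)<s(p)$. Consider
$$
\inf\{x_1\mid x_1(p-q)+x_2r\succeq-q\}.
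$$
The point $(1,0)$ is feasible with slack $p$, and condition 3 excludes $x_1<1$. The functional $s/s(p-q)$ is dual feasible. By condition 2, every dual feasible $\psi$ has objective value $-\psi(q)\le0$. □

**Remark 2** *Theorem 4 is a converse to Slater's theorem. In a Banach constraint space without an order unit, no nonzero slack rules out a finite gap. This includes quasi-interior points, in contrast with the theory of Borwein and Lewis [4] for finitely many constraints. Martin, Ryan, and Stern [15] show that, in a broad class of Riesz spaces, interior points bring singular dual functionals with them. Theorems 3 and 4 show what is lost by giving up interior points.*

We next identify the spaces in which no constraint qualification is needed. The following finite-dimensional fact belongs to the characterizations of polyhedral cones by Mirkil [16] and Klee [12]. We give a short proof.

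**Lemma 6** *Let $C$ be a closed convex cone in a finite-dimensional space. If $C+\mathbb Ru$ is closed for every $u\in C$, then $C$ is polyhedral.*

Proof: We use induction on the dimension of the space. If $C$ contains a line, pass to the quotient by that line.

Let $C$ be pointed, and let $u\in C$ be a unit vector. The closed cone $D=C+\mathbb Ru$ contains a line. It also satisfies the hypothesis, because $D+\mathbb R(v+tu)=C+\mathbb R(u+v)$ for $v\in C$ and $t\in\mathbb R$. Hence $D$ is finitely generated.

Each generator of $D$ is a feasible direction of $C$ at $u$. By Carathéodory's theorem, short vectors of $D$ are combinations of the generators with small nonnegative coefficients. So there is $\delta\in(0,1)$ such that $u+y\in C$ whenever $y\in D$ and $\|y\|\le\delta$.

If a unit vector $v$ spans an extreme ray of $C$ and $\|v-u\|\le\delta/2$, then $v\pm\delta u/2\in C$. This forces $v=u$. Thus the unit vectors on extreme rays have no accumulation point, and there are finitely many of them. □

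**Theorem 5** *For a Banach constraint space $Y$, the following are equivalent.*

*(a) Every program in $Y$ with one variable and finite value has the strong duality property.*

*(b) Every program in $Y$ with finite value has the strong duality property.*

*(c) Every program in $Y$ with finite value has the dual pricing property.*

*(d) $Y$ is finitely determined.*

*(e) $Y$ has an order unit, and $G_+$ is polyhedral for every finite-dimensional subspace $G$.*

Proof: Clearly (c) implies (b), and (b) implies (a).

Assume (a). Since $Y=Y_+-Y_+$, it suffices to verify (d) for nonzero finite-dimensional subspaces with $G=G_+-G_+$. Let $u\in G_+$ and $y\in G\setminus(G_++\mathbb Ru)$. The program $\inf\{-x\mid xy\succeq-u\}$ has value $0$. Hence there is $\psi\in Y'_+$ with
$$
\psi(u)=0,\qquad\psi(y)=-1. \tag{11}
$$
This shows that $G_++\mathbb Ru$ is closed. By Lemma 6, $G_+$ is polyhedral.

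Let $e$ be an interior point of $G_+$ in $G$. For each facet of $G_+$, apply (11) with $y=-e$ and with $u$ in the relative interior of the facet. The resulting functional vanishes on the facet and is positive at $e$, so it defines the facet inequality. This proves (d).

Assume (d). Given a program and a perturbation $d$, choose $\psi_1,\dots,\psi_m$ for $G=U+\mathbb Rd$. For each $r\in G$, the program $(SILP(r))$ is the finite linear program with constraints $\psi_j(Ax)\ge\psi_j(r)$. Finite linear programs have the dual pricing property. Their multipliers $\lambda_j$ give the required functional $\sum_j\lambda_j\psi_j$. This proves (c).

Conditions (b) and (d) imply (e), by Theorem 3. Finally, assume (e), and enlarge a given $G$ so that it contains an order unit. The finitely many functionals that define $G_+$ extend positively to $Y$ by Lemma 1(ii). This proves (d). □

Theorem 5 determines how far a general Banach constraint space can exceed $W_b$ when all objectives are allowed.

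**Corollary 2** *Let $Ax\succeq b$ be a feasible system in a Banach constraint space $Y$. Suppose that strong duality is persistent for every objective with finite value, or merely for $c=0$. Then $N=Y\cap W_b$ is closed. The quotient $Y/N$, ordered by the image of $Y_+$, is a Banach constraint space satisfying the conditions of Theorem 5.*

*Conversely, every space satisfying those conditions is such a quotient for some system and some $Y$ on which strong duality is persistent for every objective with finite value.*

Proof: Let $\pi$ be the quotient map, and let $\bar\phi$ be a positive functional on a finite-dimensional subspace of $Y/N$. Write that subspace as $\pi G$, where $G\supseteq U$ is finite-dimensional, and put $\phi=\bar\phi\circ\pi$.

To the program with $c=0$, add a basis of $G$ as columns, with costs given by $\phi$. The objective equals $\phi$ of the slack, so the value is finite. A dual solution is a positive extension of $\phi$ to $Y$. It vanishes on $U$, and hence on $N$. Thus $\bar\phi$ extends positively to $Y/N$.

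If $z\notin\pi(Y_+)$, apply this to the functional $tz\mapsto-t$ on $\mathbb Rz$. It follows that the cone $\pi(Y_+)$ is determined by its positive functionals. This cone is pointed, because an element of $Y$ that lies between two elements of $N$ belongs to $N$.

Therefore $N$ is an intersection of kernels of positive functionals on $Y$, and so it is closed. Moreover, $Y/N$ is a Banach constraint space indexed by its positive functionals. Lemma 1(i) and the extension property give condition (b) of Theorem 5.

For the converse, let $Z$ satisfy the conditions of Theorem 5. Take a system that satisfies Slater's condition in a Banach constraint space $X$, and regard it as a system in $Y=X\times Z$. Then $Y\cap W_b=X\times\{0\}$, and Lemma 3 applies. □

**Remark 3** *In finite dimensions, the equivalence of (b) with polyhedrality is essentially the theorem of Shapiro and Nemirovski [18], and an order unit exists automatically. Normed spaces whose unit balls have polyhedral finite-dimensional sections were introduced by Klee [13]. Their structure, and that of infinite-dimensional polytopes, has been studied by Fonf and others; see [10, 6]. Theorem 5 shows that the ordered counterparts of these spaces are exactly the Banach constraint spaces with unconditional strong duality and dual pricing. Its proof does not use their structure theory.*

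## 4 Revisiting examples and testing the hypotheses

**Example 1** (Examples 5.3 and 5.16 in [3]; Examples 1 and 4 in [20]) Consider
$$
\inf\{x_1\mid x_1/i+x_2/i^2\ge1/i,\ i\in\mathbb N\}
\quad\text{and}\quad
\inf\{x_1\mid x_1+x_2/i^2\ge2/i,\ i\in\mathbb N\}.
$$
For the first program, $W=\{r\mid r(i)=O(1/i)\}$. For the second, $W=\ell_\infty$. Zhang verifies $OV(-b)=-OV(b)$ in both cases. By Corollary 1, dual pricing holds on $W$ for every enlargement of either program.

**Example 2** Let $b=(1,0,0,\dots)$, and consider $\inf\{x_1\mid x_1/i\ge b(i),\ i\in\mathbb N\}$. Evaluation at $i=1$ gives strong duality on every constraint space. Here $W=\{r\mid r(i)=O(1/i)\}$, which has infinite codimension in $\ell_2$. An enlargement of the kind described in Theorem 1 is
$$
\inf\Big\{x_1\ \Big|\ x_1-x_3\ge1,\quad \frac{x_1}2\ge0,\quad \frac{x_1+x_2}{i}+\frac{x_3}{i^{2/3}}\ge0\ \ (i\ge3)\Big\}.
$$
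The last constraints force $x_3\ge0$, so the value is still $1$. The only dual feasible solution on $\ell_2$ is $(0,2,0,0,\dots)$, and its value is $0$.

On $W$, the original program has the dual pricing property, since $OV(r)=\sup_i i\,r(i)$. However, $OV(-b)=0\ne-OV(b)$, and $P$ is infinite-dimensional. By Corollary 1, one new variable can destroy dual pricing.

**Example 3** Let $I=\mathbb N\times\{-1,1\}$. Let $Y$ consist of the functions $(i,\sigma)\mapsto t+\sigma z_i$, with $t\in\mathbb R$ and $z\in c_0$, under the supremum norm. Its positive cone is $\{t\ge\|z\|_\infty\}$.

The unit sphere of a finite-dimensional subspace of $c_0$ is compact, so its coordinates tend to zero uniformly. The norm on that subspace is therefore a maximum over finitely many coordinates. Thus $Y$ satisfies Theorem 5(e), and every program in $Y$ with finite value has both properties. For zero data, $W_b=\{0\}$. Hence the implication from (a) to (c) in Theorem 1 can fail outside lattices.

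**Example 4** The reverse implication can also fail outside lattices. Let $Y=C^1[0,1]$, and consider $\inf\{x_1\mid x_1t\ge0,\ t\in[0,1]\}$. Then $Y\cap W=\{y\mid y(0)=0\}$ has codimension one.

Adding the column $t^2$ with cost $0$ leaves the value $0$ unchanged. A dual feasible $\psi$ would satisfy $0\le\psi((t-\epsilon)^2)=-2\epsilon+\epsilon^2\psi(1)$ for all $\epsilon>0$, which is impossible.

## 5 Conclusions

We have studied strong duality and dual pricing under the requirement that they survive the introduction of new variables. For lattices satisfying (L1) and (L2), the answer is complete. Strong duality persists exactly when the space exceeds $W_b$ by finitely many dimensions. Dual pricing persists exactly when, in addition, $OV(-b)=-OV(b)$ or the dual feasible set is finite-dimensional.

For general Banach constraint spaces with a generating cone, persistence for even one program requires an order unit. Persistence for all objectives requires the quotient $Y/(Y\cap W_b)$ to have polyhedral finite-dimensional sections as well. An order unit and polyhedral sections of $Y_+$ itself characterize the spaces in which every program with finite value has both properties. For a single program in a space that is not a lattice, we have given necessary conditions and sufficient conditions, but not a characterization.
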